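# Complete Search under the Average-Gain Rule of C4.5 Is as Hard as Subset Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete search for feature selection visits the distinct decision trees that a learner builds from subsets of $N$ features. If the learner scores each feature on its own, and its trees have at most $s$ decision nodes, then $O(N^s)$ subsets suffice. C4.5 instead maximizes the gain ratio among the features of at least *average* information gain. We show that this restriction makes the search intractable. With categorical features and exact averages, enumerating the distinct trees is NP-hard even when there are at most $2N$ of them, each with at most four decision nodes. So is approaching the best training error within any fixed $\delta<1/2$. For every fixed $s\ge4$, the optimal exponent of both problems equals that of Subset Sum. Enumeration remains NP-hard, under Turing reductions, for Boolean features, two classes and depth five. If gains are rounded to $\lambda$ bits, time $(2^\lambda nN)^{O(s)}$ suffices on $n$ cases, and the linear exponent is necessary under the Exponential Time Hypothesis.

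**Keywords:** Feature Selection, Decision Trees, Gain Ratio, Complete Search, Subset Sum

## 1. Introduction

Many feature subsets lead a greedy learner to the same decision tree. Ruggieri (2019) exploits this redundancy in a procedure that outputs each distinct tree once. A second procedure finds a *$\delta$-acceptable* subset, whose tree has an error within $\delta$ of the best over all subsets. Both rest on the fact that deleting an unused feature leaves a tree unchanged. This fact also makes small trees easy to search: if no tree has more than $s$ decision nodes, every tree is built from some subset of at most $s$ features.

The default split rule of C4.5 (Quinlan, 1993) lacks this property, because it admits only features whose gain reaches the average. Ruggieri (2019, footnote 1) notes the conflict and proposes a fixed threshold in place of the average. We ask whether the results could be extended to the original rule by a better algorithm. Unless P = NP, no such extension is efficient, even when the trees are few and tiny.

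*The first contribution* is the exact complexity of the search over small trees. For categorical features and exact averages, four decision nodes make it NP-hard (Theorem 5). For every fixed bound of at least four nodes, its optimal exponent is that of Subset Sum (Theorem 7). The $2^N$ subsets can thus be searched in about $2^{N/2}$ steps, and the exponent can be lowered exactly as far as it can for Subset Sum.

*The second contribution* covers rounded gains. A fixed number of nodes and logarithmic precision give polynomial time. Under the Exponential Time Hypothesis (ETH), however, the degree of the polynomial grows linearly with the number of nodes (Theorem 8).

*The third contribution* is hardness for Boolean features, two classes and depth five, again with exact averages (Theorem 13). Here a gain is determined by four small counts, so a long number cannot be written into it. The reduction uses the hypothetical search algorithm itself to construct the high-precision data on which that algorithm would solve an NP-complete problem.

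Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 encodes linear inequalities in a training set, and Section 5 derives the bounds for small trees. Section 6 treats Boolean features.

## 2. Related Work

The average-gain rule is due to Quinlan (1986). Our description of it, including the stop at zero gain, follows Quinlan (1996). Caruana and Freitag (1994) use invariance under deletion of unused features to cache trees, and Ruggieri (2017, 2019) develops it into an exact enumeration. The latter is the closest work. It observes that the average violates its assumptions, but does not determine the resulting complexity. We know of no earlier bound for this problem.

The hardness of feature selection is commonly supported by results on linear systems (Amaldi and Kann, 1998). Hardness results for finding small decision trees (Hyafil and Rivest, 1976; Koch et al., 2023) concern trees whose size grows with the input. Our main lower bounds hold at constant size, where all candidate trees can be listed in polynomial time. The hard part is deciding which of them the learner can produce.

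Horowitz and Sahni (1974) solve Subset Sum on $k$ items in time $2^{k/2}$, up to polynomial factors. Recent preprints report smaller exponents (Li and Ye, 2026; OpenAI, 2026), the latter $0.49$. Our proofs do not depend on them, but Theorem 7 transfers any such bound.

We borrow several tools. Encoding set systems by primes is the classical argument for Subset Product (Garey and Johnson, 1979). We use the reduction from intervals to exact targets of Nederlof et al. (2012), and the compression of weights of Harnik and Naor (2010). Section 6 uses the pigeonhole argument behind number balancing; Hoberg et al. (2017) give other reductions that bootstrap from an oracle for that problem.

## 3. Trees Built by the Average-Gain Rule

A training set has $n$ cases, two classes, and an ordered set $F$ of $N$ categorical features without missing values. Logarithms are binary, and $\mathrm{ent}$ is the binary entropy function. Put $\langle x\rangle=x\log x$, with $\langle0\rangle=0$. For a set of $x$ positive and $y$ negative cases, written $(x,y)$, define

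$$\psi(x,y)=\langle x+y\rangle-\langle x\rangle-\langle y\rangle,\qquad \iota(x,y)=x+y-\psi(x,y).$$

Both functions are homogeneous, and $0\le\iota(x,y)\le|x-y|$. The value $\iota$ is zero exactly on *balanced* sets, where $x=y$. It equals the size on *pure* sets, where $xy=0$.

A feature $a$ divides a set $C$ of cases into *branches*, one for each value that occurs. Its *score* $J(a,C)$ is the sum of $\iota$ over the branches. Its information gain is $(J(a,C)-\iota(C))/|C|$. Its split information $SI(a,C)$ is the entropy of the relative branch sizes. Its gain ratio $GR(a,C)$ is the gain divided by $SI(a,C)$.

**Definition 1** *For $S\subseteq F$, the tree $T(S)$ is built top-down. At a node with cases $C$, the* candidates *are the features of $S$ that are not constant on $C$. The node is a leaf, labelled by a majority class, if $|C|<m$, if an optional depth bound is reached, or if no candidate has positive gain. Otherwise, a candidate is* eligible *if its gain is at least the average over the candidates. The node is split on the eligible candidate of largest gain ratio, with ties going to the earliest feature.*

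The threshold $m$ and the depth bound belong to the input. The selected feature always has positive gain, since a candidate of largest gain is eligible. Moreover, a candidate $a$ is eligible if and only if

$$\sum_{f\text{ candidate}}\bigl(J(f,C)-J(a,C)\bigr)\le0. \tag{1}$$

A score is the logarithm of a rational number with $O(n\log n)$ bits, so (1) can be tested exactly in polynomial time. It is exact throughout, except in Section 5.2. We assume that gain ratios are computed from the class counts by a fixed polynomial-time routine with relative error at most $1/1000$. The lower bounds also hold for exact gain ratios. We do not model pruning or other details of particular implementations.

**Example 1** *Take cases $(4,4)$ and depth bound one. Let $a$ have branches $(2,0),(2,4)$, let $b$ have branches $(2,0),(0,2),(2,2)$, and let $c$ have branches $(2,2),(2,2)$. The gains are about $0.31$, $0.5$ and $0$, and the gain ratios about $0.38$, $0.33$ and $0$. From $\{a,b\}$ the rule selects $b$. Adding the useless feature $c$ lowers the average to $0.27$, and the rule selects $a$.*

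**Definition 2** *An instance is* $s$-bounded *if every $T(S)$ has at most $s$ decision nodes. The three* search problems *are:*

- recognition: *decide whether a given tree equals $T(S)$ for some $S$;*
- enumeration: *list the distinct trees $T(S)$;*
- $\delta$-acceptance: *find $S$ with $err(T(S))\le\delta+\min_{S'}err(T(S'))$.*

Unless stated otherwise, $err$ is the misclassification rate on the training set.

We use two arithmetic facts. The logarithms of the primes are linearly independent over $\mathbb Q$. Also, for positive integers $u,v\le X$,

$$u\ne v\quad\Longrightarrow\quad|\log(u/v)|\ge1/X. \tag{2}$$

## 4. Encoding Linear Inequalities in a Path

Condition (1) is linear in the indicator vector of $S$. We first show how to prescribe its coefficients. Let $R\ge1$ be an integer and $W\ge2$ a power of two. Let $\Gamma(R,W)$ be the set of numbers $\sum_pc_p\langle p\rangle$, where $p$ ranges over the primes up to $W$, and the $c_p$ are integers with $\sum_p|c_p|\le R$.

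**Lemma 3** *Let $w\in\Gamma(R,W)$ and $H=RW^2$. A set $(H,H)$ can be divided into branches of total score $H+w$.*

**Proof** We have $\psi(1,u)=\langle u+1\rangle-\langle u\rangle$. If $c_p<0$, take $|c_p|$ copies of the chain of branches $(1,1),\dots,(1,p-1)$, whose $\psi$-values add up to $\langle p\rangle$. If $c_p>0$, take $c_p$ copies of the chain $(1,p),\dots,(1,W-1)$, whose $\psi$-values add up to $\langle W\rangle-\langle p\rangle$.

The total is $A-w$, where $A=\langle W\rangle\sum_{c_p>0}c_p$ is an even integer in $[0,H]$. The chains use at most $RW^2/2=H/2$ cases of each class. Add a balanced branch with $H-A$ cases, and put the remaining cases in pure branches. The $\psi$-values now add up to $H-w$, so the score is $2H-(H-w)$. ■

Now consider a system in the unknowns $x\in\{0,1\}^k$, with coefficients in $\Gamma(R,W)$:

$$w_{j0}+\sum_{i=1}^kw_{ji}x_i\le0\qquad(j=1,\dots,r). \tag{3}$$

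We test one inequality at each node of a path. A failed test ends the tree at once, which keeps the number of distinct trees small.

**Lemma 4** *Given (3) and $0<\varepsilon<1/4$, one can construct an instance with features $b_1,\dots,b_r,f_0,\dots,f_k$, and a tree $T^*$, in time polynomial in $k,r,R,W,1/\varepsilon$, such that:*

*(a) the instance is $(r+2)$-bounded and has at most $r(k+2)+2$ distinct trees;*

*(b) $T(S)=T^*$ if and only if $S$ contains $b_1,\dots,b_r,f_0$ and the indicator vector of $S$ on $f_1,\dots,f_k$ solves (3);*

*(c) $T^*$ has error at most $\varepsilon$, and every other tree $T(S)$ has error at least $1/2-\varepsilon$.*

**Proof** *Cases.* Put $H=2RW^2$ and $G_j=(r-j+1)H$. Note that $|w_{ji}|\le R\langle W\rangle\le H/4$. The training set consists of balanced blocks $B_1,\dots,B_r$, each with $2rH$ cases, and a core $K$. The core has equally many copies of every vector $(y,u,t_1,t_2,t_3)\in\{0,1\}^5$, where $y$ is the class. Take enough copies that the blocks together form a fraction $\eta\le\min(\varepsilon,1/(64r^2))$ of the cases. Let $K_0,K_1$ be the halves of $K$ determined by $u$. Set $m=|K|/2$, with no depth bound, and write $C_j=B_j\cup\dots\cup B_r\cup K$.

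*Path features.* The feature $b_j$ takes the following values, where $B_0$ is ignored.

- It is $\alpha$ on $G_j/2$ positive cases of $B_j$ and $G_j/2$ negative cases of $B_{j-1}$.
- It is $\beta$ on $G_j/2$ negative cases of $B_j$ and $G_j/2$ positive cases of $B_{j-1}$.
- It is $\gamma$ on the rest of $B_j$.
- It is $0$ elsewhere, except that $b_r=1$ on $K_1$.

On $C_j$, the features $b_l$ with $l<j$ are constant. Those with $l>j$ are nonconstant, but all their branches are balanced, so their score is zero. Finally, $J(b_j,C_j)=G_j$.

*Other features.* Each $f_i$ uses disjoint sets of values on the different blocks and on the core. On the core, $f_0=(y\oplus u,t_1,t_2)$, and $f_i=(t_1,t_2,t_3)$ for $i\ge1$. In both cases there are eight balanced branches of equal size.

Put $w_{r+1,i}=0$. On $B_j$, use Lemma 3, with $2R$ in place of $R$, to let $f_i$ divide a subset $(H,H)$ with score $H+w_{ji}-w_{j+1,i}$. For $i=0$, also form two pure branches, one per class, each with $(r-j)H$ cases. The rest of $B_j$ forms a balanced branch. Summing over the blocks gives

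$$J(f_0,C_j)=(r-j+1)G_j+w_{j0},\qquad J(f_i,C_j)=G_j+w_{ji}\quad(i\ge1). \tag{4}$$

*Gain ratios.* The core gives $SI(f_i,C_j)\ge3(1-\eta)>5/2$. The scores in (4) are at most $\frac54(r-j+1)G_j$. Hence

$$|C_j|\,GR(f_i,C_j)\le(r-j+1)G_j/2.$$

We have $|B_j|/|C_j|\le\eta$ and $\mathrm{ent}(\eta)\le2\sqrt\eta$. For $j<r$ it follows that $SI(b_j,C_j)\le\mathrm{ent}(\eta)+\eta\log3\le4\sqrt\eta\le1/(2r)$, so $|C_j|\,GR(b_j,C_j)\ge2rG_j$. For $j=r$, halving the core adds at most one bit, so $|C_r|\,GR(b_r,C_r)\ge2G_r/3$. Thus, on $C_j$, the gain ratio of $b_j$ is at least $4/3$ times that of any other candidate. It is selected exactly when it is present and eligible.

*The trees.* The node $C_j$ is a leaf, or is split on some $f_i$, or is split on $b_j$. A split on $f_i$ creates only branches smaller than $m$. After a split on $b_j$, the only branches of size at least $m$ are $C_{j+1}$ if $j<r$, and $K_0,K_1$ if $j=r$. On $K_0$ and $K_1$, only $f_0$ has positive gain, and its branches are pure.

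Let $T^*$ test $b_1,\dots,b_r$, and then $f_0$ on both $K_0$ and $K_1$. Any other tree either departs from this path at some $C_j$, in one of $k+2$ ways, or has $K_0$ and $K_1$ as leaves. This proves (a).

If $S$ contains $b_1,\dots,b_r,f_0$, then by (4) the sum (1) for $b_j$ on $C_j$ is

$$-(r-j)G_j+\bigl((r-j)G_j+w_{j0}\bigr)+\sum_iw_{ji}x_i.$$

This is the left side of (3), which proves (b).

The tree $T^*$ classifies the whole core correctly. Every leaf of any other tree meets the core in a balanced set, so that tree misclassifies half of the core. This proves (c). ■

## 5. Complete Search over Small Trees

### 5.1. Exact Averages

Let $p_1<p_2<\cdots$ be the primes, and let $e_1(x),\dots,e_d(x)$ be affine forms with integer coefficients. By linear independence,

$$e_1(x)=\dots=e_d(x)=0\iff\sum_le_l(x)\langle p_l\rangle\le0\ \text{ and }\ -\sum_le_l(x)\langle p_l\rangle\le0. \tag{5}$$

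Two nodes can therefore test any number of equations.

**Theorem 5** *Fix $\delta<1/2$. The three search problems are NP-hard on 4-bounded instances with at most $2N$ distinct trees. In particular, unless* P = NP, *enumeration is not possible in time polynomial in the sizes of the input and the output.*

**Proof** An instance of the NP-complete Exact Cover problem is a system of equations over $x\in\{0,1\}^k$ with coefficients in $\{0,\pm1\}$. Apply (5), and then Lemma 4 with $r=2$ and $2\varepsilon<1/2-\delta$. The parameters $R$ and $W$ are polynomial. There are $N=k+3$ features and at most $2k+6$ trees. A cover exists exactly when $T^*$ is among them. In that case, every $\delta$-acceptable subset produces $T^*$. ■

For the converse reduction we use Theorem 1 of Nederlof et al. (2012). Given nonnegative integer weights in binary and an interval, it computes in polynomial time a list of linear equations with integer coefficients. A 0/1 vector has its weight in the interval if and only if it satisfies at least one of them. Complementing variables extends this to weights of either sign.

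**Lemma 6** *All trees $T(S)$ with at most $s$ decision nodes can be listed, each with a subset producing it, using $(nN)^{O(s)}$ time and calls to Subset Sum. Each call has at most $N$ items, of bit length polynomial in $n,N,s$.*

**Proof** A tree has at most $n$ leaves, so at most $(nN+1)^s$ trees arise from up to $s$ splits. Fix one. Discard it if some split has zero gain or violates the size or depth bound. We describe the indicator vectors $x$ of the subsets that produce it.

At a leaf not forced by size or depth, require $x_f=0$ for every $f$ of positive gain.

At a decision node labelled $a$, consider the features of $F$ that are nonconstant there, with scores $J_f$. Guess the least score $g$ that is at least the average score of the candidates. Let $g'$ be the next smaller score. The guess is correct exactly when

$$\sum_fx_f(J_f-g)\le0\quad\text{and}\quad\sum_fx_f(J_f-g')>0, \tag{6}$$

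where the second inequality is omitted if $g'$ does not exist. Given (6), the feature $a$ is selected exactly when $x_a=1$, $J_a\ge g$, and $x_f=0$ for every $f$ that has $J_f\ge g$ and beats $a$ in gain ratio or by the tie rule. There are at most $N^s$ joint guesses. Each fixes some variables and imposes at most $2s$ inequalities.

By (2), a nonzero sum in (6) has absolute value at least $2^{-L}$, for some $L=O(Nn\log n)$. Multiply its coefficients by $4N2^L$, and replace each by an integer at distance at most one. The original sum is nonpositive if and only if the new sum is at most $N$.

Replace each integer inequality by its list of equations, and try all ways of choosing one equation from each list. Adding the chosen equations, multiplied by powers of a sufficiently large base, gives one equivalent equation. After complementing the variables with negative coefficients, this is a Subset Sum instance. A solution is recovered by fixing variables one at a time. ■

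Define the *exponent* of a search problem as the infimum of all $c$ for which a bounded-error randomized algorithm solves it in time $2^{cN}$ times a polynomial in the input size. Define the exponent $\sigma$ of Subset Sum in the same way, with the number of items in place of $N$. Then $\sigma\le1/2$.

**Theorem 7** *For every fixed $s\ge4$ and $\delta<1/2$, each of the three search problems on $s$-bounded instances has exponent exactly $\sigma$.*

**Proof** Lemma 6 gives the upper bound. In both directions, polynomially many repetitions make the error probability of all calls negligible.

For the lower bound, take a Subset Sum instance with $k$ items of $L$ bits. We may assume $L\le2^k$, since otherwise exhaustive search is polynomial. Apply the randomized compression of Harnik and Naor (2010), as stated in Nederlof et al. (2012, Lemma 2). In polynomial time it yields $k$ instances on $k$ items, with numbers at most $2^k\mathrm{poly}(k,L)$. If the original is solvable, one of them is. Otherwise, with probability at least $0.9$, none is. So we may assume that all numbers have $O(k)$ bits.

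Write the weights and the target in base $B=2^{\lceil\sqrt k\rceil}$, with digits $a_{il}$ and $t_l$ for $1\le l\le d=O(\sqrt k)$. A vector $x$ is a solution if and only if there are carries $\kappa_l\in\{0,\dots,k\}$, with $\kappa_1=\kappa_{d+1}=0$, such that

$$\sum_ia_{il}x_i+\kappa_l-t_l-B\kappa_{l+1}=0\qquad(l=1,\dots,d).$$

There are $2^{o(k)}$ choices of carries. For each, apply (5) and Lemma 4 as in Theorem 5. Here $R=2^{O(\sqrt k)}$ and $W$ is polynomial. We obtain a 4-bounded instance with $N=k+3$ and $n=2^{o(k)}$, on which any of the three problems decides the system. Time $2^{cN}\mathrm{poly}(n,N)$ would thus solve Subset Sum in time $2^{ck+o(k)}\mathrm{poly}(L)$. ■

### 5.2. Rounded Gains

The preceding lower bounds use the exact value of the average. To measure the role of precision, define the *$\lambda$-bit rule*. A fixed polynomial-time routine replaces each gain by a multiple of $2^{-\lambda}$ at distance less than $2^{-\lambda}$. Definition 1 is then applied to these values.

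**Theorem 8** *Fix $\delta<1/2$. Under the $\lambda$-bit rule, the following hold for each of the three search problems.*

*(a) On $s$-bounded instances, it is solvable in time $(2^\lambda nN)^{O(s)}$.*

*(b) Under ETH, there is $c>0$ such that, for every sufficiently large fixed $s$, it is not solvable on $s$-bounded instances in time $O((2^\lambda nN)^{cs})$. This holds even if there are at most $sN$ distinct trees.*

*(c) With no bound on $s$, it is NP-hard for $\lambda=O(\log nN)$, even if there are $O(N^2)$ distinct trees.*

**Proof** For (a), follow Lemma 6 with rounded gains in place of scores. After scaling, the inequalities (6) have integer coefficients of absolute value at most $2^\lambda$. Dynamic programming over the at most $(2^{\lambda+1}N+1)^{2s}$ vectors of partial sums decides each guess.

For the lower bounds, take a system of integer equations. Replace each equation $e(x)=0$ by $4e(x)-2\le0$ and $-4e(x)-2\le0$. As $\langle2\rangle=2$, Lemma 4 applies with $W=2$. Choose $2\varepsilon<1/2-\delta$, and the least $\lambda$ with $2^\lambda\ge100nN$.

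All nodes that can be split in that construction are balanced, so rounding amounts to changing each score by less than $1/(100N)$. Zero scores stay zero. Positive scores are at least one, so they change by less than 1%, and the factor $4/3$ between gain ratios still decides the comparison. The sums (1) used in Lemma 4(b) have absolute value at least 2 and change by less than $1/50$. Hence Lemma 4 holds under the $\lambda$-bit rule.

Now consider One-in-Three SAT with $k$ variables and at most $k$ clauses. It is NP-complete by a linear-size reduction from 3-SAT (Schaefer, 1978). By sparsification (Impagliazzo et al., 2001), it requires time $2^{\Omega(k)}$ under ETH. Each clause is an equation $e(x)=0$ with $e(x)\in\{-1,0,1,2\}$. This proves (c).

For (b), divide the equations evenly into $\lfloor(s-2)/2\rfloor$ groups. Within a group, multiply them by distinct powers of 4 and add them, which gives one equivalent equation. The resulting instance is $s$-bounded and has at most $sN$ trees. For large $k$, both $2^\lambda nN$ and the construction time are $2^{O(k/s)}$, with an absolute implied constant. The supposed algorithm would decide the formula in time $2^{O(ck+k/s)}$. This contradicts ETH for small $c$ and large $s$. ■

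## 6. Boolean Features

We return to exact averages. A Boolean feature has only polynomially many possible scores, and Lemma 3 no longer supplies the opposite coefficients needed in (5). We instead force an equality by trapping a sum in a very narrow window.

### 6.1. Building a Narrow Window

For integers $w\ge2$, put

$$D_w=\iota(w,w-2)=\langle w\rangle-2\langle w-1\rangle+\langle w-2\rangle.$$

Then $0<D_w\le2$ and $D_3<D_2=2$. Telescoping gives

$$\sum_{w=2}^W(W+1-w)D_w=\langle W\rangle. \tag{7}$$

The numbers $D_p$, for prime $p$, are linearly independent over $\mathbb Q$: in a relation, the logarithm of the largest prime involved would occur in only one term. A *$q$-sum* is an expression $\sum_wc_wD_w$ whose coefficients are integers adding up to $q$.

**Definition 9** *An instance of* WINDOW *consists of $q\ge0$ and, for $j=1,2,3$, indices $w_{j1},\dots,w_{jk}\ge2$ and $q$-sums $L_j,U_j$. All integers are in unary. It asks whether some $x\in\{0,1\}^k$ with $|x|=q$ ones satisfies*

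$$L_j<\sum_ix_iD_{w_{ji}}\le U_j\qquad(j=1,2,3).$$

**Lemma 10** *If* WINDOW *is solvable in polynomial time, then* P = NP.

**Proof** Take an instance of Three-Dimensional Matching, with $k$ triples in $\{1,\dots,q\}^3$. Let $w_{ji}=p_l$, where $l$ is coordinate $j$ of triple $i$. Put $U=\sum_{l\le q}D_{p_l}$. By independence, a vector with $q$ ones describes a perfect matching if and only if its three sums equal $U$.

Each $D_p$ is the logarithm of a fraction whose numerator and denominator are at most $p^{2p}$. By (2), a sum different from $U$ is at distance at least $\kappa=p_q^{-4qp_q}$ from it. It therefore suffices to find a 0-sum $\theta$ of polynomial size with $0<\theta\le\kappa$. We can then use $L_j=U-\theta$ and $U_j=U$.

Choose a polynomially large $\ell$ with $2\ell/(2^\ell-1)\le\kappa$. For $e\in\{-1,0,1\}^{2\ell}$ with $\sum_ie_i=0$, write $\theta(e)=\sum_ie_iD_{p_i}$. The $\ell$-element subsets of $\{D_{p_1},\dots,D_{p_{2\ell}}\}$ have at least $2^\ell$ distinct sums in $(0,2\ell]$. Hence some $e$ satisfies $0<\theta(e)\le\kappa$.

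Start with $\theta=D_2-D_3$. While $\theta>\kappa$, find $e$ with $0<\theta(e)<\theta$, and replace $\theta$ by the smaller of $\theta(e)$ and $\theta-\theta(e)$. Each round at least halves $\theta$, and increases its largest absolute coefficient by at most one. The number of rounds and the size of $\theta$ are thus polynomial.

It remains to find $e$. Represent $e_i+1$ as the sum of two variables, both with index $p_i$, and put $L=\sum_{i\le2\ell}D_{p_i}$. The condition $0<\theta(e)\le\theta$ becomes a WINDOW instance with $2\ell$ ones and three copies of the window $(L,L+\theta]$. Fixing some $e_i$ again gives such an instance: delete their variables, and subtract their contributions from the cardinality and the endpoints. So the assumed algorithm lists the solutions $e$ with polynomial delay. By independence, at most one has $\theta(e)=\theta$. A suitable $e$ exists because $\theta>\kappa$, so one appears among the first two listed. ■

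### 6.2. Comparing a Sum at One Node

The endpoints of a window will be stored in auxiliary features, which we call *ballast*. The difficulty is to realize negative coefficients. We do so by finding a list of Boolean splits whose average score is exactly that of a reference split $c$, and whose gain ratios are all smaller than that of $c$.

**Lemma 11** *Let indices $w_1,\dots,w_k\ge2$ and a $q$-sum $U$ be given in unary. For every integer $h$ above a polynomial bound, one can construct in time polynomial in $h$ a set $E$ of cases with class ratio $(h+1):(h-1)$, together with nonconstant Boolean features $c,b,f_1,\dots,f_k$ and a nonempty list of ballast features, in this order.*

*Suppose that the candidates on $E$ are $c$, $b$, all the ballast, and the $f_i$ with $x_i=1$. Then $c$ is selected if $|x|>q$, or if $|x|=q$ and $\sum_ix_iD_{w_i}\le U$. Otherwise $b$ is selected. For each of $b$ and $c$, the two branches have opposite majority classes.*

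**Proof** Work with $E=(h+1,h-1)$, allowing counts that are multiples of $1/744$. By homogeneity, multiplying all counts by 744 at the end changes no gain. A *table* is a division of these counts into two branches. Each table can be realized by a Boolean feature.

*Coarse tables.* Define tables $c,t_1,t_2,t_3$ by making their branches multiples of the vectors shown below. The four determinants divide 744. The multipliers are therefore multiples of $1/744$; they are affine in $h$, and positive for large $h$. The last three columns give limits as $h\to\infty$.

| table | branch directions | $J/(2h)$, and gain | $SI$ | $GR$ |
|---|---|---|---|---|
| $c$ | $(1,0),(1,2)$ | $v_c=(6-3\log3)/4\approx0.3113$ | $\mathrm{ent}(1/4)$ | $0.3837$ |
| $t_1$ | $(4,1),(1,8)$ | $v_1=(190-54\log3-35\log5)/62\approx0.3733$ | $\mathrm{ent}(27/62)$ | $0.3778$ |
| $t_2$ | $(5,1),(1,5)$ | $v_2=(5\log5-6\log3)/6\approx0.3500$ | $1$ | $0.3500$ |
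| $t_3$ | $(3,1),(1,3)$ | $v_3=(3\log3-4)/4\approx0.1887$ | $1$ | $0.1887$ |

*Fine tables.* Let $W\ge2$ be the least power of two that bounds all indices, including those in $U$, and require $h\ge2W$. For $2\le w\le W$, let $\phi_w$ have branches $(w,w-2)$ and $(h+1-w,h+1-w)$. Its score is $D_w$, and its gain ratio is at most $2/\psi(2,2h-2)\le1/\log h$.

Give the feature $c$ the table $c$, give $b$ the table $t_1$, and give $f_i$ the table $\phi_{w_i}$. The ballast will use only $t_1,t_2,t_3$ and fine tables. For large $h$, the table $c$ has the largest gain ratio and $t_1$ the second largest, with margins above 1%. Also, $t_1$ has the largest gain. Write $\Delta(t)=J(t)-J(c)$. By (1), the rule selects $c$ if the total $\Delta$ of the candidates is nonpositive, and selects $b$ otherwise.

*A list of total zero.* Identify $\Lambda=\frac1{744}(\mathbb Z+\mathbb Z\log3+\mathbb Z\log5)$ with a lattice in $\mathbb R^3$, using the coefficients of $1,\log3,\log5$ as coordinates. It contains the coarse scores and $J(\phi_2)=2$. In these coordinates $v_1,v_2,v_3$ are linearly independent, and direct substitution gives

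$$62\,v_c=31\,v_1+21\,v_2+2\,v_3.$$

As $31+21+2<62$, the point $v_c$ is interior to the tetrahedron with vertices $0,v_1,v_2,v_3$. By continuity, once $h$ exceeds an absolute constant, the origin is interior to the tetrahedron with vertices $\Delta(\phi_2),\Delta(t_1),\Delta(t_2),\Delta(t_3)$. Every vector is then a nonnegative combination of three of these four, and any three are independent. By Cramer's rule, for each $v\in\Lambda$ we can compute a positive integer $\mu$ and a nonnegative integer combination of them equal to $-\mu v$. All these integers are polynomially bounded in $h$ and the coordinates of $v$.

Let $A$ be the list with one copy of $t_1$, and $W+1-w$ copies of each $\phi_w$. By (7), its total $\Delta$ is

$$v=\langle W\rangle+J(t_1)-|A|\,J(c)\in\Lambda.$$

Join $\mu$ copies of $A$ with the combination equal to $-\mu v$. The result is a list $Z$ of polynomial length and total $\Delta$ zero, which contains $t_1$ and every $\phi_w$.

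*The ballast.* Deleting one copy of a table $t$ from $Z$ leaves total $-\Delta(t)$. We can thus realize both signs of $\Delta(t_1)$ and of each $\Delta(\phi_w)$. Writing $U=\sum_wc_wD_w$, choose ballast of polynomial length and total

$$-\Delta(t_1)-\sum_wc_w\Delta(\phi_w)=-\Delta(t_1)-U+qJ(c).$$

The total $\Delta$ of the candidates is then

$$\sum_ix_iD_{w_i}-U-(|x|-q)J(c).$$

The pure branch of $c$ gives $J(c)>h/2$. For $h\ge4k+2|U|$, the last term determines the sign whenever $|x|\ne q$. This proves the selection rule. The majority classes can be read from the branch directions. ■

One more node makes sure that no ballast feature is left out.

**Lemma 12** *For $M\ge1$, one can construct in time polynomial in $M$ a balanced set of cases with nonconstant Boolean features $c$, $b$ and $M$ others. If the candidates are $c$, $b$ and $M'$ of the others, then $c$ is selected if and only if $M'=M$. The branches of $c$ have opposite majority classes.*

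**Proof** Take $(h,h)$ with $h=120M^2$. Each of the $M$ features halves both classes, so its score is zero. Let $c$ isolate one positive case. Its score $g$ satisfies $1<g\le2$.

Let $b$ have branches $(h/2+e,h/2-e)$ and $(h/2-e,h/2+e)$. Its score is $\rho(e)=2h(1-\mathrm{ent}(1/2+e/h))$. On $[0,h/12]$ we have $0\le\rho'\le2\log(7/5)<1$. Also $\rho(0)=0$ and $\rho(h/12)>h/25>Mg$. So some integer $e$ gives $Mg<\rho(e)\le(M+1)g$.

By (1), $c$ is eligible exactly when $\rho(e)\le(M'+1)g$, that is, when $M'=M$. It is then selected, since

$$GR(c)\ge\frac1{\log(6h)}\ge\frac1{12M},\qquad GR(b)\le\frac{M+1}h\le\frac1{60M}.\qquad■$$

### 6.3. Trees of Depth Five

**Theorem 13** *Consider Boolean features, two classes, $m=2$ and depth bound five. Unless* P = NP, *enumeration is not solvable in time polynomial in the sizes of the input and the output. Nor is $\delta$-acceptance solvable in polynomial time for any $\delta<1/16$, when the error is measured on a separate search set given in the input.*

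**Proof** We reduce from WINDOW and apply Lemma 10.

*Cells.* We build eight sets of cases $E_z$, for $z\in\{0,1\}^3$, each with a *wanted* feature. Read $(z_1,z_2)$ as a number $j\in\{0,1,2,3\}$. Fix a polynomially large $h_0$ that suffices for all six uses of Lemma 11 below.

- For $j\ge1$ and $z_3=0$, use Lemma 11 with the indices $w_{ji}$, the sum $U_j$, and $h=jh_0$. The wanted feature is $c$.
- For $j\ge1$ and $z_3=1$, do the same with $L_j$. The wanted feature is $b$.
- For $j=0$, use two copies of the set of Lemma 12, whose $M$ features are all the ballast features. The wanted feature is $c$.

The features $c,b,f_1,\dots,f_k$ are shared by the cells. A feature not mentioned in the construction of a cell is constant there. Replicate the cases so that all cells have the same size and even class counts $(P_z,Q_z)$. These counts depend only on $j$, and they differ for the four values of $j$.

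*Routing.* Extend each cell $E_z$ to a *group* by adding two parts. The first is a copy of $E_z$ with all feature values complemented and the classes unchanged. The second has class counts $(P_z+2\chi_z,Q_z-2\chi_z)$, where $\chi_z=(-1)^{z_1+z_2+z_3}$. In each class of this part, half of the cases have all features 0, and half have all features 1.

Every feature defined so far now equals 1 on exactly half of each class of each group. It therefore has zero gain on every union of groups.

Add four *routing* features. On group $z$, set $(a_1,a_2,a_3)=z$. Let $a_4$ be 1 on the cells and 0 on the added parts. The training set is the union of the groups. Consider a node formed by the groups of a subcube of $\{0,1\}^3$. The signs $\chi_z$ cancel on every subcube with a free coordinate. Consequently:

- $a_4$ has positive gain exactly when no coordinate is free;
- $a_3$ has positive gain exactly when $z_3$ is the only free coordinate;
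- if $z_3$ and another coordinate are free, then $a_1$ or $a_2$ has positive gain, because the four values of $P_z$ are distinct.

If $S$ contains all routing features, the tree tests $a_1$ and $a_2$ in some order, then $a_3$, then $a_4$. Each cell is then a node at depth four. If $S$ omits a routing feature, the tree never tests $a_4$, and so it tests routing features only.

*Correctness.* Call a tree *good* if every cell is a node at depth four and is split on its wanted feature. Suppose that $T(S)$ is good. Then $b,c\in S$, and Lemma 12 shows that $S$ contains all the ballast. Let $x$ indicate the features $f_i$ in $S$. By Lemma 11, the two cells of each $j\ge1$ force $|x|\ge q$ and $|x|\le q$. They then force $L_j<\sum_ix_iD_{w_{ji}}\le U_j$. Conversely, given a solution $x$, omitting just the $f_i$ with $x_i=0$ produces a good tree.

There are at most $(N+1)^{31}$ distinct trees, so an output-polynomial enumeration decides WINDOW in polynomial time.

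For $\delta$-acceptance, put two cases per cell in the search set. Both carry the routing values of the cell. They take the two values of its wanted feature, and all their other features are 0. Each is labelled with the majority class of the corresponding branch of the cell, so the two labels differ. A good tree classifies all 16 cases correctly. Any other tree $T(S)$ sends some pair to a single leaf, and has error at least $1/16$. Thus a $\delta$-acceptable subset produces a good tree whenever one exists. ■

## 7. Conclusions

The assumption that features are scored independently of each other, on which Ruggieri (2019) builds complete search, cannot be dropped for the split rule of C4.5 at a polynomial cost, unless P = NP. Under that assumption, instances with at most four decision nodes per tree need $O(N^4)$ tree constructions. With exact averages and categorical features, they have the exponent of Subset Sum. Logarithmic precision restores polynomial time for a fixed number of nodes, but not for trees of growing size.

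These are worst-case results on constructed data, and they do not predict running times on benchmarks. For Boolean features we have proved hardness under Turing reductions, but have not determined the exponent. The least depth at which that hardness appears also remains open.
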